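# Limits on the sampling lag in learning stochastic dynamic equations by regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic SINDy fits the drift and diffusion of a stochastic differential equation by regressing increments and their squares on a dictionary. It is consistent as the sampling lag $s$ tends to zero at fixed temperature. We determine how short the lag must be at large inverse temperature $\beta$, assuming unlimited data and a complete dictionary. For one-dimensional polynomial double wells and bounded lags, the learned transition time is asymptotically correct if and only if $\beta^2s\to0$. At a fixed lag it grows only polynomially in $\beta$, and the learned equilibrium favors the well of smaller curvature, whatever its depth. Regressing other polynomially bounded functions of an increment does not help. Over a class of one-dimensional systems with unknown friction, the best worst-case relative error in passage times has exact order $\beta^2s$ when this quantity is small. With $p$ increments, the threshold for recovering the diffusion coefficient is $s=\beta^{-1/(2p-1)+o(1)}$. Finally, we average the dictionary along the chord between successive frames. For overdamped Langevin data this preserves the equilibrium at every lag. For scalar or linear projections, under curvature bounds, the learned slow rates then lie between those of the full and effective dynamics, up to factors $1+O(s)$ that are uniform in temperature.

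## I. Introduction

Reduced stochastic models of molecules are mostly used to compute the populations of metastable states and the rates of transition between them. Both depend exponentially on the coefficients of the model. An estimator with a small error in the coefficients can therefore have a large error in the quantities of interest.

Boninsegna, Nüske and Clementi [1] extended the Sparse Identification of Nonlinear Dynamics (SINDy) to diffusions and their projections. Their Theorem 1 states that regression of Kramers–Moyal increments recovers the best dictionary approximation of the effective drift and diffusion [2,3], as the amount of data grows and the lag vanishes. With Koltai, they later conjectured that the lag need not vanish. For good reaction coordinates, the fitted dynamics should retain the dominant spectrum, at least qualitatively, whenever the lag is much shorter than the slow timescales (Conjecture 4.1 of Ref. [4]).

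The finite-lag bias of the coefficients is well known [5–7]. In particular, Anteneodo and Queirós [7] observed that deterministic motion dominates the second moment when the noise is weak. Corrections have been based on the adjoint Fokker–Planck equation [8,9]. For stochastic SINDy, Wanner and Mezić [10] proved an $O(s)$ bias bound and constructed higher-order estimators. Their constants depend on the system, and hence on the temperature. Conditions linking lag and noise level also occur in parametric inference [11]. To our knowledge, these works do not determine the lags at which the learned kinetics are correct, or bound what other regressions could achieve.

Here we do both in one dimension, for unlimited data and a complete dictionary. For polynomial double wells and bounded lags, the estimator of Ref. [1] requires exactly $s\ll\beta^{-2}$. When the friction is unknown, no regression of polynomially bounded functions of one increment has a better worst-case threshold, and every fixed number of increments still requires a lag that shrinks as a power of $\beta$. We then show that changing where the dictionary is evaluated avoids this obstruction.

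Section II states the threshold and the lower bounds, and Section III describes the modified regression. Sections IV and V apply the results to the double well of Ref. [1] and to projected dynamics. The proofs are in the appendices.

## II. Theory

### A. The learned dynamics at a finite lag

*a. Regression limit.* Consider the overdamped Langevin dynamics

$$dX_t=-D\nabla U(X_t)\,dt+\sqrt{2D/\beta}\,dW_t \tag{1}$$

in $\mathbb R^d$, with generator $L$ and equilibrium $\mu\propto e^{-\beta U}$. The mobility $D$, or inverse friction, equals one except in Section II C. We observe $Z_t=\xi(X_t)\in\mathbb R^m$, whose equilibrium is $\nu$, and write $\Delta=Z_s-Z_0$.

At a fixed lag, the regressions of Ref. [1] converge to the $L^2_\nu$ projections onto the dictionary of

$$b_s(z)=\frac1s\mathbb E[\Delta\mid Z_0=z],\qquad a_s(z)=\frac{\beta}{2s}\mathbb E[\Delta\Delta^T\mid Z_0=z]. \tag{2}$$

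To isolate the effect of the lag, we take these functions as known exactly. This is what we mean by unlimited data and a complete dictionary. The *learned dynamics* has generator $b_s\cdot\nabla+\beta^{-1}a_s:\nabla^2$.

*b. Scalar diffusions.* For a generator $b\,\partial+\beta^{-1}a\,\partial^2$ on the line, put

$$\Phi'=-\beta b/a,\qquad n=\beta e^{-\Phi}/a .$$

The stationary density is proportional to $n$, so $\mathcal F=\Phi+\log a$ is the free energy in units of $k_BT$. The mean first passage time from $x_-$ to $x_+>x_-$ is

$$\int_{x_-}^{x_+}e^{\Phi(y)}\int_{-\infty}^y n(x)\,dx\,dy. \tag{3}$$

In the rest of this section $d=1$ and $\xi(x)=x$.

### B. The threshold for Kramers–Moyal regression

Let $U$ be a polynomial of even degree with positive leading coefficient. Assume that it has exactly three critical points $x_-<x_0<x_+$, all nondegenerate. Set $\lambda_\pm=U''(x_\pm)$, $\lambda_0=-U''(x_0)$, and

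$$H(\rho)=\int_{x_-}^{x_0}\frac{U'}{1+\rho\,U'^2/2}\,dx,\qquad I=\int_{x_-}^{x_0}U'^3\,dx .$$

Thus $H(0)$ is the true barrier, and $H$ decreases strictly to $H(\infty)=0$. Let $\tau$ and $\tau_s$ be the transition times (3) of the true and learned dynamics. The symbol $\asymp$ denotes equality up to factors bounded above and below independently of $\beta$.

**Theorem 1.** *Let $U$ be as above, let $\beta\to\infty$, and let $s=s(\beta)$ be bounded.*

*(a) If $\beta s\to0$, then*

$$\log(\tau_s/\tau)=-\big(\tfrac12+o(1)\big)I\beta^2s+o(1).$$

*If $\beta s\to\rho\in(0,\infty]$, then $\beta^{-1}\log\tau_s\to H(\rho)$. In particular, $\tau_s/\tau\to1$ if and only if $\beta^2s\to0$.*

*(b) Let $s$ be fixed, and put $k_\pm=1-e^{-\lambda_\pm s}$ and $k_0=e^{\lambda_0s}-1$. Then*

$$\tau_s\asymp\beta^{\,1/k_-+\max(1/k_0,\,1/2)},$$

*with an extra factor $\log\beta$ if $k_0=2$. The inverse spectral gap of the learned dynamics is $O(\tau_s)$. Its stationary law $\nu_s$ satisfies*

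$$\frac{\nu_s(x>x_0)}{\nu_s(x<x_0)}\asymp\beta^{\,1/k_+-1/k_-}.$$

*(c) Suppose the drift is subtracted before squaring, so that $a_s$ is replaced by $\beta\operatorname{Var}_x(\Delta)/2s$. At fixed $s$, $\beta^{-1}\log\tau_s$ then converges, and as $s\to0$ its limit is*

$$H(0)+s^2\int_{x_-}^{x_0}U'\,U''^2\,dx+O(s^3).$$

The exponents in (b) involve only curvatures, and the barrier heights have disappeared. The integral in (c) is positive. The usual drift subtraction therefore also gives a wrong Arrhenius exponent at every sufficiently small fixed lag.

### C. Lower bounds for other regressions

The errors in (a) and (b) come from the term $\beta sU'^2/2$ in $a_s$. One might hope to cancel its effect by regressing other functions of the increments.

Let $\mathcal C_p$ be the class of systems (1) with $D\in[1,2]$ and smooth $U$ such that $|U^{(j)}|\le1$ for $1\le j\le p+2$ and $\liminf_{|x|\to\infty}\operatorname{sign}(x)U'(x)>0$. Fix $A\ge2$. A *response* is a measurable function $h$ satisfying

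$$|h(y)|\le(\beta/s)^A(1+|y|)^A. \tag{4}$$

It may depend on $\beta$ and $s$, but not on the unknown $U$ and $D$. It need not be positive or continuous.

*a. One increment.* Two responses $g,h$ define the learned coefficients

$$\hat b(x)=\mathbb E_xg(\Delta),\qquad \hat a(x)=\mathbb E_xh(\Delta).$$

Equation (2) is the case $g=y/s$, $h=\beta y^2/2s$. Let $\tau(x,y)$ and $\hat\tau(x,y)$ be the true and learned mean passage times from $x$ to $y$, with a reflecting wall at $x$. Define

$$\operatorname{Err}(g,h)=\sup_{\mathcal C_1}\ \sup_{0\le x<y\le1}\left|\log\frac{\hat\tau(x,y)}{\tau(x,y)}\right|.$$

The error is infinite if $\hat a$ fails to be positive on $[0,1]$ for some system.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $\beta\ge1$, $s\le1/4$, and $\beta/s$ larger than a constant depending on $A$.*

*(a) For any responses $g,h$, some system in $\mathcal C_1$ has either $|\hat a-D|>c$ somewhere in $[0,1]$, or an error of at least $c\min(\beta^2s,\beta)$ in the learned free energy difference $\mathcal F(1)-\mathcal F(0)$.*

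*(b) All responses satisfy $\operatorname{Err}(g,h)\ge c\min(\beta^2s,1)$. The Kramers–Moyal responses satisfy $\operatorname{Err}\le C\beta^2s$ whenever $\beta s\le c$.*

Thus, wherever a small error is attainable, the responses of Ref. [1] are optimal up to a constant.

*b. Several increments.* Higher-order forward differences, such as those in Ref. [10], use responses $h(\Delta_1,\dots,\Delta_p)$, where $\Delta_j=X_{js}-X_{(j-1)s}$. Write $\delta^pX$ for the $p$-th forward difference of the sampled path at time zero.

**Theorem 3.** *Fix $p\ge1$ and $\sigma>0$, and let $\beta\to\infty$. There is $s_0(p)>0$ such that, if $\beta^{-1/(2p-1)+\sigma}\le s\le s_0$, every response satisfies*

$$\sup_{\mathcal C_p}\big|\mathbb E_0h(\Delta_1,\dots,\Delta_p)-D\big|\ge\tfrac12-o(1).$$

*If $\beta s^{2p-1}\to0$, the same supremum tends to zero for*

$$h=\frac{\beta\,(\delta^pX)^2}{2s\binom{2p-2}{p-1}}.$$

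The constant guess $3/2$ has error $1/2$. Above the threshold, no such regression does asymptotically better in the worst case than ignoring the data.

## III. Methods

### A. Chord regression

The regressions above assign each response to its starting point. We now spread the squared increment along the segment joining the two frames.

Given frames $Z_l$, increments $\Delta_l$ and a dictionary $f_1,\dots,f_K$, set

$$\mathbb X_{lk}=f_k(Z_l),\qquad \bar{\mathbb X}_{lk}=\int_0^1f_k(Z_l+u\Delta_l)\,du,\qquad \mathbb Y_{ij,l}=\frac\beta{2s}\Delta_{l,i}\Delta_{l,j}.$$

Keep the drift regression unchanged, and replace the normal equations for the diffusion by

$$\mathbb X^T\mathbb X\,\mathbf c_{ij}=\bar{\mathbb X}^T\mathbb Y_{ij}. \tag{5}$$

For a bounded dictionary, the ergodic theorem shows that (5) converges to the normal equations for the positive semidefinite field $\tilde a$ defined by

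$$\int f\,\tilde a\,d\nu=\frac\beta{2s}\,\mathbb E\Big[\Delta\Delta^T\int_0^1f(Z_0+u\Delta)\,du\Big]\quad\text{for all bounded }f. \tag{6}$$

The resulting generator is $\tilde L=b_s\cdot\nabla+\beta^{-1}\tilde a:\nabla^2$.

The chord average is an old device. It appears in the Irving–Kirkwood stress tensor [12] and in the zero-bias construction from an exchangeable pair [13]. In one dimension, (6) amounts to recovering the diffusion from the drift and the stationary density, as in Ref. [14]. Other methods impose the stationary density through a penalty [9] or a learned score [15]. What we add is a bound on the kinetics that is uniform in temperature.

### B. Error bounds

Assume that $U$ is smooth, $\nabla^2U\ge-\Lambda$ with $\Lambda>0$, and $\mu$ has a finite second moment. Let $\xi$ be a smooth Lipschitz submersion onto $\mathbb R^m$. Then $\nu$ has a positive density and each $Z_0+u\Delta$ has a density, so (6) defines $\tilde a\in L^1_\nu$.

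The effective diffusion is $a^\xi_{ij}=\mathbb E_\mu[\nabla\xi_i\cdot\nabla\xi_j\mid\xi]$ [2,3]. Let $\kappa_k$, $\omega_k$ and $\tilde\omega_k$ be the relaxation rates of the full, effective and chord models. We define them as the min–max values of the Dirichlet forms on smooth compactly supported functions. They are the eigenvalues when the spectra are discrete.

**Theorem 4.** *Under these assumptions, the following holds for every $\beta>0$.*

*(a) At every lag, $\tilde L$ satisfies detailed balance with respect to $\nu$. That is, for smooth $\psi$ and $\varphi\in C_c^\infty$,*

$$\int\psi\,\tilde L\varphi\,d\nu=-\beta^{-1}\int\nabla\psi^T\tilde a\nabla\varphi\,d\nu .$$

*Moreover, $\tilde\omega_k\ge(1-e^{-\kappa_ks})/s$ for all $k$.*

*(b) Let $m=1$, and suppose that $L|\nabla\xi|\le\Lambda'|\nabla\xi|$ with $\Lambda'\ge0$. Then, for all $s$ and $k$,*

$$\tilde\omega_k\le\frac{e^{(\Lambda+\Lambda')s}-1}{(\Lambda+\Lambda')s}\,\omega_k .$$

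*(c) Let $\xi$ be linear, with $m$ arbitrary, and suppose that $\|\nabla^2U\|\le\Lambda$. There are $c_d,C_d>0$, depending only on $d$, such that $\tilde\omega_k\le(1+C_d\Lambda s)\,\omega_k$ for all $k$ whenever $\Lambda s\le c_d$.*

In (b), one can take $\Lambda'=0$ if $\xi$ is linear. One can take $\Lambda'$ independent of $\beta\ge1$ if, for example, $\xi$ is linear outside a compact set.

## IV. Diffusion in a double well potential

The first test system of Ref. [1] is

$$U(x)=\tfrac12x^4-4x^3+9x^2-3x .$$

Its critical points are $2+2\cos\theta$ with $\cos3\theta=-1/4$. This gives

$$\lambda_-\approx13.66,\qquad\lambda_0\approx5.83,\qquad\lambda_+\approx10.17,$$

$$H(0)\approx6.36,\qquad U(x_+)-U(x_-)\approx3.46 .$$

The left well is both deeper and more curved. The true equilibrium concentrates there as $\beta\to\infty$. Since $k_+<k_-$, Theorem 1(b) shows that *at every fixed lag the learned equilibrium concentrates in the other well*. At $s=0.1$, for instance, the asymptotic orders are as follows, with rounded exponents.

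| | True dynamics | Learned from (2) |
|---|---|---|
| Transition time, left to right | $e^{6.36\beta}$ | $\beta^{2.61}$ |
| Population ratio, right to left | $e^{-3.46\beta}$ | $\beta^{0.22}$ |

This does not conflict with the experiment in Ref. [1], which fits only the drift and takes $\beta=1$. The leading spurious term $\beta sU'^2/2$ is a polynomial of degree six, however, and lies in the span of the first dictionary used there.

For chord regression we have $U''\ge-6$ and $\omega_k=\kappa_k$. The equilibrium is exact, and Theorem 4 gives

$$\frac{1-e^{-\kappa_ks}}{s}\le\tilde\omega_k\le\frac{e^{6s}-1}{6s}\,\kappa_k .$$

At the lag $s=0.005$ of Ref. [1], no rate is overestimated by more than $1.6\%$ at any temperature.

## V. Learning a projected dynamics

Add independent harmonic coordinates to the double well, and let $\xi$ be the original coordinate. The functions (2) do not change. For large $\beta$ the slow eigenfunction depends only on $\xi$, so this reaction coordinate has zero projection error. The slow timescale $1/\kappa_1$ grows exponentially in $\beta$, and every fixed lag is eventually far shorter.

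The hypotheses of Conjecture 4.1 in Ref. [4] therefore hold. Yet the slowest timescale of the dynamics with coefficients (2) is at most polynomial in $\beta$, by Theorem 1(b). The conjecture is worded qualitatively. Its formulation in terms of that dynamics fails under any reading that requires timescales within a bounded factor, or even the correct Arrhenius exponent.

Chord regression gives a quantitative replacement. Suppose the coordinates are good in the sense that $\omega_k\le(1+\eta)\kappa_k$. Ref. [4] derives bounds of this type from the projection error of the eigenfunctions. Under the assumptions of Theorem 4(b) or (c), and for small $s$,

$$1-\tfrac12\kappa_ks\le\frac{\tilde\omega_k}{\kappa_k}\le(1+\eta)\big(1+O(s)\big).$$

The implied constant depends only on $\Lambda$, $\Lambda'$ and $d$.

## VI. Discussion

In the one-dimensional settings above, the condition $s\to0$ of Ref. [1] must be strengthened to $\beta^2s\to0$ if the learned model is to predict passage times. No other polynomially bounded responses of one increment relax this condition in the worst case. Changing one matrix in the normal equations removes its dependence on temperature.

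The lower bounds concern regression on the starting frame. They are not information-theoretic, since a scalar diffusion can be identified at a fixed lag by spectral methods [16]. They also do not apply to a fit that is given the true diffusion coefficient. We have not analyzed sampling error or sparse selection, and truncating the dictionary can destroy the exact detailed balance of Theorem 4.

Two questions remain. One is the exact threshold for passage times with $p\ge2$ increments, since Theorem 3 treats only the diffusion coefficient. The other is the upper bound of Theorem 4 for nonlinear projections with $m\ge2$.

## Appendix A: Proof of Theorem 1

Put $\varepsilon=1/\beta$ and $J=[x_--1,x_++1]$, and normalize $\Phi(x_-)=0$. Let $\phi_t$ be the flow of $\dot x=-U'(x)$. Write $M=\mathbb E_x\Delta$, $V=\operatorname{Var}_x\Delta$ and $Q=M^2+V$. For the learned dynamics,

$$\Phi'=-2M/Q,\qquad n=2s\,e^{-\Phi}/Q .$$

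### 1. Moments

Let $R_t=X_t-\phi_t(x)$. Since $U''$ is bounded below, Itô's formula and Gronwall's inequality give, by induction on $k$,

$$\mathbb ER_t^{2k}\le C_k(\varepsilon t)^k \tag{A1}$$

for bounded $t$, uniformly in $x\in\mathbb R$.

Let $G$ solve $dG=-U''(\phi_t)G\,dt+\sqrt{2\varepsilon}\,dW$ with $G_0=0$. For $x\in J$,

$$\tfrac{d}{dt}(R-G)=-U''(\phi_t)(R-G)+O(R^2+|R|^{\deg U}),$$

so $\|R_s-G_s\|_{L^2}=O(\varepsilon s^2)$. Hence, uniformly on $J$,

$$M=\phi_s(x)-x+O(\varepsilon s^2),\qquad V=2\varepsilon w\,\big(1+O(\varepsilon^{1/2}s^{3/2})\big), \tag{A2}$$

where

$$w(x)=\int_0^s\exp\Big(-2\int_t^sU''(\phi_u(x))\,du\Big)dt\asymp s .$$

### 2. Tails

Let $x_1=x_--1$ and $\underline b(y)=\inf_{z\le y}(-U'(z))$. This function is continuous, nonincreasing, of polynomial growth, and positive to the left of $x_-$. Solutions driven by the same noise remain ordered. For $x\le x_1$ and large $\beta$, (A1) therefore gives

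$$b_s(x)=\frac1s\int_0^s\mathbb E_x[-U'(X_t)]\,dt\ge\frac1s\int_0^s\mathbb E_{x_1}\underline b(X_t)\,dt\ge c>0 .$$

Since $(e^{-\Phi})'=b_sn$,

$$\int_{-\infty}^xn\le\frac{e^{-\Phi(x)}}{\inf_{y\le x}b_s(y)}\qquad(x\le x_1). \tag{A3}$$

This holds for either choice of diffusion coefficient, and the right tail is treated in the same way. In particular, $\Phi$ increases outward from $J$ and $n$ is integrable, so the learned process is positive recurrent.

For fixed $s$, the map $\phi_s$ is bounded on $\mathbb R$ because $\deg U\ge4$. In that case (A1) also gives

$$|b_s(x)|\ge c(1+|x|)\qquad(x\notin J). \tag{A4}$$

### 3. Part (a)

Suppose first that $s\to0$. Then $\phi_s-x=-sU'(1+O(s))$ and $w=s(1+O(s))$. By (A2), on $J$,

$$a_s=\big(1+\tfrac12\beta sU'^2\big)(1+O(s)),\qquad \Phi=\beta U_{\beta s}+O(\beta s),$$

where

$$U_\rho(x)=\int_{x_-}^x\frac{U'}{1+\rho U'^2/2}.$$

The function $U_\rho$ has the same critical points as $U$, with the same second derivatives there. On the set $\{x_1\le x\le y,\ x_-\le y\le x_+\}$, the difference $U_\rho(y)-U_\rho(x)$ has its unique maximum $H(\rho)$ at $(x_-,x_0)$. By (A3), the region $x<x_1$ is negligible in (3) when $\beta s$ is bounded.

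If $\beta s\to0$, Laplace's method, which is uniform for bounded $\rho$, gives

$$\tau_s=(1+o(1))\frac{2\pi}{\sqrt{\lambda_-\lambda_0}}\,e^{\beta H(\beta s)}.$$

The same formula holds for $\tau$ with $H(0)$. Since $H(\rho)=H(0)-\rho I/2+O(\rho^2)$, the first claim follows. If $\beta s\to\rho\in(0,\infty)$, the same estimates give $\beta^{-1}\log\tau_s\to H(\rho)$.

Now let $\beta s\to\infty$ with $s$ bounded. On $J$ we have $c\le a_s\le C\beta$ and

$$|\Phi'|=\frac{2|M|}{M^2+V}\le V^{-1/2}\le C\sqrt{\beta/s}=o(\beta).$$

Together with (A3), this gives $\log\tau_s=o(\beta)$. The equivalence in (a) follows by passing to subsequences along which $\beta s$ converges in $[0,\infty]$.

### 4. Part (b)

For $j\in\{-,0,+\}$ let $r_j=((x-x_j)^2+\varepsilon)^{1/2}$. Near $x_j$ put $y=x-x_j$ and $k=\phi_s'(x_j)-1$, so that $k=-k_\pm$ or $k=k_0$. By (A2),

$$M=ky+O(r_j^2),\qquad Q=k^2y^2+2w(x_j)\varepsilon+O(r_j^3).$$

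Consequently,

$$\Phi'=-\frac{2ky}{k^2y^2+2w(x_j)\varepsilon}+O(1).$$

Elsewhere in $J$, $Q\asymp1$ and $\Phi'=O(1)$. Integration gives, throughout $J$,

$$e^\Phi\asymp\beta^{1/k_-}\,r_-^{2/k_-}\,r_0^{-2/k_0}\,r_+^{2/k_+},\qquad Q\asymp(r_-r_0r_+)^2. \tag{A5}$$

Using (A3) for the tails, we obtain

$$\int_{-\infty}^{x_-}n\asymp\int_{-\infty}^{x_0}n\asymp\beta^{1/2},\qquad\int_{x_0}^\infty n\asymp\beta^{1/2+1/k_+-1/k_-}.$$

This proves the population ratio.

Let $N(y)=\int_{-\infty}^yn$. For $y\in[x_-,x_+]$, (A5) gives

$$c\beta^{1/2}\le N(y)\le C\beta^{1/2}+C\beta^{-1/k_-}r_+^{-1-2/k_+}.$$

The last term contributes $O(\log\beta+\int_Jr_0^{-2/k_0})$ to (3), which is of lower order. Hence

$$\tau_s\asymp\beta^{1/2+1/k_-}\int_Jr_0^{-2/k_0}\,dx .$$

The integral has order $\beta^{1/k_0-1/2}$, $\log\beta$ or $1$, according as $k_0<2$, $k_0=2$ or $k_0>2$.

For the spectral gap we use Muckenhoupt's weighted Hardy inequality [17] on both sides of $x_+$:

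$$\int(f-f(x_+))^2n\le4\max(B_-,B_+)\int f'^2e^{-\Phi},$$

$$B_-=\sup_{x<x_+}N(x)\int_x^{x_+}e^\Phi,\qquad B_+=\sup_{x>x_+}\int_x^\infty n\int_{x_+}^xe^\Phi .$$

The inverse gap is thus at most $4\max(B_-,B_+)$.

For $x\in[x_-,x_+]$, the product defining $B_-$ is at most $\tau_s$, because $N$ increases. For $x\in[x_1,x_-]$ it is $O(\tau_s)$ by (A5). For $x<x_1$, the only additional term is $N(x)\int_x^{x_1}e^\Phi$. This is $O(1)$ by (A3), (A4) and the monotonicity of $\Phi$.

For $x\in[x_+,x_++1]$, the product defining $B_+$ is $O(r_+^{-1-2/k_+}r_+^{1+2/k_+})=O(1)$. The right tail again adds $O(1)$. The inverse gap is therefore $O(\tau_s)$.

### 5. Part (c)

Now $\Phi'=-2M/V$, and the diffusion coefficient is $\asymp1$ on $J$. By (A2), $\Phi'/\beta$ converges uniformly on $J$ to $(x-\phi_s)/w$, which has the sign of $U'$. As in part (a),

$$\beta^{-1}\log\tau_s\to\int_{x_-}^{x_0}\frac{x-\phi_s(x)}{w(x)}\,dx .$$

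With $S=U''^2+U'U'''$, Taylor expansion gives

$$x-\phi_s=sU'\big(1-\tfrac s2U''+\tfrac{s^2}6S\big)+O(s^4),\qquad w=s\big(1-sU''+\tfrac{2s^2}3S\big)+O(s^4).$$

Their ratio is

$$U'+\tfrac s2U'U''-\tfrac{s^2}2U'^2U'''+O(s^3).$$

Since $U'$ vanishes at both endpoints, the second term integrates to zero. Integration by parts turns the third into $s^2\int U'U''^2$. ∎

## Appendix B: Proof of Theorem 2

Under a constant force, the mean of any response solves a heat equation in the force and the mobility. We show that the ratio of two such solutions cannot be too close to the true slope of the free energy.

### 1. Reduction to Gaussian increments

For $(f,D)\in[0,1]\times[1,2]$, choose a system in $\mathcal C_1$ with $U'=f/D$ on $[-1,2]$. Its true free energy difference is $q=\beta f/D$. Let $Y\sim\mathcal N(-sf,2sD/\beta)$, and set

$$\bar b(f,D)=\mathbb Eg(Y),\qquad\bar a(f,D)=\mathbb Eh(Y).$$

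Call a quantity *negligible* if it is exponentially small in $\beta/s$. Since $\beta^2s\ge s/\beta$, such quantities are $o(\min(\beta^2s,1))$.

A path started in $[0,1]$ leaves $[-1,2]$ before time $s$ with negligible probability. Until it leaves, it coincides with a Brownian motion with drift $-f$. By (4) and the Cauchy–Schwarz inequality, $\hat b-\bar b$ and $\hat a-\bar a$ are negligible, uniformly on $[0,1]$.

Suppose that $|\hat a-D|\le c$ on $[0,1]$ for all these systems. Then $|\bar a-D|\le2c$, and $\bar b$ is polynomially bounded in $\beta/s$. Up to negligible errors, the learned slope $\Phi'$ on $[0,1]$ and the learned free energy difference both equal $\bar q=-\beta\bar b/\bar a$.

### 2. The heat equation

Put $\rho=\beta s$ and $\mathcal H=\rho\,\partial_D-\partial_f^2$. Differentiating the Gaussian density shows that $\mathcal H\bar b=\mathcal H\bar a=0$. Define

$$\mathcal R=\bar b+\frac{f\bar a}{D}=\frac{\bar a}{\beta}(q-\bar q).$$

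Then $\mathcal H\mathcal R=-\rho f\bar a/D^2-2\partial_f\bar a/D$. Differentiating in $f$ and using $\partial_f^2\bar a=\rho\,\partial_D\bar a$ gives

$$\partial_f\mathcal H\mathcal R=-\rho\left[\frac{\partial_f(f\bar a)}{D^2}+\frac{2\,\partial_D\bar a}{D}\right]. \tag{B1}$$

The bracket is linear in $\bar a$, and equals $3/D$ when $\bar a=D$.

Integrate (B1) against a fixed smooth probability density with compact support in $(0,1)\times(1,2)$. Move onto this density all derivatives of $\mathcal R$ and of $\bar a-D$. For a sufficiently small absolute constant $c$, the result is

$$C(1+\rho)\sup|\mathcal R|\ge\rho\big(\tfrac32-C\sup|\bar a-D|\big)\ge\rho .$$

Since $\bar a\le3$, some $(f,D)$ satisfies

$$|q-\bar q|\ge\frac{\beta\rho}{3C(1+\rho)}\ge\frac{\min(\beta^2s,\beta)}{6C}. \tag{B2}$$

This proves (a), after decreasing $c$.

### 3. Passage times

Write $e=\operatorname{Err}(g,h)$. We may assume that $e$ is smaller than an absolute constant. The functions $\hat b,\hat a$ are continuous, and $\hat\tau(x,y)/\tau(x,y)\to D/\hat a(x)$ as $y\downarrow x$. Hence $|\log(\hat a/D)|\le e$, and (B2) applies.

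For the system in (B2),

$$\log\tau(0,1)=\log(\beta/D)+\Psi(q),\qquad\Psi(q)=\log\int_0^1(1-t)\exp(qt)\,dt .$$

Up to a negligible error, the same formula holds for $\hat\tau(0,1)$ with $\bar a$ and $\bar q$. The function $\Psi$ is convex and strictly increasing, and $q\ge0$. Therefore

$$\Psi'(-1)\min(|q-\bar q|,1)\le|\Psi(q)-\Psi(\bar q)|\le2e+\text{negligible}.$$

This is the lower bound in (b).

For the upper bound, Itô's formula gives, uniformly over $\mathcal C_1$, $\mathbb E_xU'(X_t)=U'(x)+O(t)$ and

$$\mathbb E_x\Delta^2=\frac{2Ds}\beta-2D\int_0^s\mathbb E_x[(X_t-x)U'(X_t)]\,dt=\frac{2Ds}\beta+O(s^2).$$

Thus $b_s=-DU'+O(s)$ and $a_s=D+O(\beta s)$. For $\beta s\le c$, the errors in $\Phi'$ and $\log a$ are $O(\beta^2s)$. Insert these bounds into (3), with the inner integral starting at the wall. ∎

## Appendix C: Proof of Theorem 3

We hide a change of noise level in a mixture of drifts. Hiding variance in a random mean is a known device in nonparametric regression [18]. Here the mixtures must agree to every polynomial order, because responses may be large.

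### 1. The data as a function of the drift

Choose a smooth $b_0$ that equals $1/2$ on $(-\infty,1]$ and $-1/2$ for large $x$, with $|b_0^{(j)}|\le1/2$ for $0\le j\le p+1$. Let $\chi\in C_c^\infty$ equal one near zero, and put

$$b_\theta(x)=b_0(x)+\chi(x)\sum_{j=0}^{p-1}\theta_j\frac{x^j}{j!}.$$

For small $\theta$, the systems with drift $b_\theta$ and $D\in\{1,2\}$ belong to $\mathcal C_p$.

For a continuous path $\zeta$ on $[0,p]$ with $\zeta(0)=0$, solve

$$x(t)=s\int_0^tb_\theta(x(u))\,du+s^p\zeta(t).$$

Define $F(\theta,\zeta)=(s^{-k}\delta^kx)_{k=1}^p$, using unit steps. After an invertible linear change of variables, the observed increments have the law $P_{\theta,D}$ of

$$F(\theta,\eta\sqrt D\,W),\qquad\eta=\big(2/(\beta s^{2p-1})\big)^{1/2}.$$

The hypothesis on $s$ gives $\eta\le\sqrt2\,\beta^{-\sigma/2}$.

The solution depends smoothly on $\theta$ and on the forcing $s^p\zeta$, with bounds uniform in $s\le1$. Each derivative of $F$ that involves $\zeta$ gains a factor $s^p$, and is therefore bounded uniformly in $s$.

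At $\zeta=0$, the component $F_k$ is an average of $(b_\theta\partial)^{k-1}b_\theta$ along the deterministic orbit over a time $ks$. As $s\to0$, it converges with all its $\theta$-derivatives to $((b_\theta\partial)^{k-1}b_\theta)(0)$. This limit has a triangular Jacobian, with diagonal entries $(1/2+\theta_0)^{k-1}$.

Hence there are a ball $B$ about zero and constants $s_0,r>0$ with the following property. For $s\le s_0$ and $\|\zeta\|_\infty\le r$, the map $F(\cdot,\zeta)$ is a diffeomorphism of $B$ onto its image. Its derivatives of each order, and those of its inverse, are uniformly bounded.

### 2. Matching mixtures

Fix a compact set in $B$ with nonempty interior. For smooth $\pi$ supported there, let $T_\zeta\pi$ be the push-forward of $\pi(\theta)\,d\theta$ under $F(\cdot,\zeta)$. Its density is $\pi(F^{-1})\,|\det\partial F^{-1}|$.

Expand this density at $\zeta=0$ with a remainder of order $\ell$. The term of order $j$ is $T_0$ applied to a differential operator of order at most $j$ acting on $\pi$. The coefficients of that operator, and their derivatives, are $O(\|\zeta\|_\infty^j)$. The remainder is $O(\|\zeta\|_\infty^\ell\|\pi\|_{C^\ell})$ in $L^1$.

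Substitute $\zeta=\eta\sqrt D\,W$ and average. The event $\|\zeta\|_\infty>r$ has probability $O(e^{-c/\eta^2})$. Thus, in total variation,

$$\int\pi(\theta)P_{\theta,D}\,d\theta=T_0\sum_{j<\ell}(\eta\sqrt D)^j\mathcal D_j\pi+O(\eta^\ell\|\pi\|_{C^\ell}). \tag{C1}$$

Here $\mathcal D_0$ is the identity. The $\mathcal D_j$ are differential operators that do not depend on $\eta$ or $D$, and their coefficients are smooth uniformly in $s$.

Fix such a probability density $\pi_0$, and define recursively

$$\pi_j=\mathcal D_j\pi_0-\sum_{i=1}^j2^{i/2}\mathcal D_i\pi_{j-i},\qquad\pi_*=\sum_{j<\ell}\eta^j\pi_j .$$

The function $\pi_*$ may be signed, but $\|\pi_*-\pi_0\|_{L^1}=O(\eta)$. By (C1), the mixtures $\int\pi_0P_{\theta,1}$ and $\int\pi_*P_{\theta,2}$ differ by $O(\eta^\ell)$ in total variation.

Since $s\ge1/\beta$, condition (4) gives $\|h\|_{L^2}=O(\beta^{2A})$ under each system. By Cauchy–Schwarz, the integrals of $h$ against the two mixtures differ by $O(\beta^{2A}\eta^{\ell/2})$. This tends to zero if $\ell$ is large enough.

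If all errors in the theorem are at most $e\le1$, the first integral is at most $1+e$ and the second is at least $2-e-O(\eta)$. Hence $e\ge1/2-o(1)$.

### 3. The upper bound

Let $\phi_t$ be the deterministic orbit. Uniformly over $\mathcal C_p$, we have $\delta^p\phi=O(s^p)$ and $\|X_t-\phi_t\|_{L^2}=O(\sqrt{s/\beta})$ for $t\le ps$. Therefore, in $L^2$,

$$\sqrt{\beta/2s}\;\delta^pX=\sqrt{D/s}\;\delta^pW+O\big(\sqrt{\beta s^{2p-1}}+s\big).$$

The claim follows from $\operatorname{Var}(\delta^pW)=s\binom{2p-2}{p-1}$. ∎

## Appendix D: Proof of Theorem 4

### 1. Part (a)

By reversibility, $(Z_0,Z_s)$ is exchangeable. For a bounded smooth vector field $v$ with bounded derivative,

$$\begin{aligned}\int b_s\cdot v\,d\nu&=-\frac1{2s}\mathbb E\big[\Delta\cdot(v(Z_s)-v(Z_0))\big]\\&=-\frac1{2s}\int_0^1\mathbb E\big[\Delta^T\nabla v(Z_0+u\Delta)\Delta\big]du=-\frac1\beta\int\tilde a:\nabla v\,d\nu .\end{aligned} \tag{D1}$$

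Taking $v=\psi\nabla\varphi$ gives detailed balance.

Let $P_t=e^{tL}$. Jensen's inequality along the chord gives

$$\frac1\beta\int\nabla\varphi^T\tilde a\nabla\varphi\,d\nu\ge\frac1{2s}\mathbb E\big(\varphi(Z_s)-\varphi(Z_0)\big)^2=\frac1s\big\langle\varphi\circ\xi,(1-P_s)\,\varphi\circ\xi\big\rangle_\mu .$$

The map $\varphi\mapsto\varphi\circ\xi$ is an isometry into $L^2_\mu$. The min–max values of $(1-P_s)/s$ are $(1-e^{-\kappa_ks})/s$, and the lower bound follows.

For (b) and (c), it suffices to bound $\tilde a$ by the stated multiple of $a^\xi$.

### 2. Part (b)

Take a scalar $v$ with $0\le v'\in C_c^\infty$. The left side of (D1) equals $s^{-1}\langle(P_s-1)\xi,v\circ\xi\rangle_\mu$. Both $\xi$ and $v\circ\xi$ lie in the form domain of $L$, so

$$\int\tilde a\,v'\,d\nu=\frac1s\int_0^s\!\!\int v'(\xi)\,\nabla\xi\cdot\nabla P_t\xi\,d\mu\,dt .$$

The Jacobian of the stochastic flow has norm at most $e^{\Lambda t}$. This gives the standard gradient bound $|\nabla P_t\xi|\le e^{\Lambda t}P_t|\nabla\xi|$. By hypothesis, $e^{-\Lambda't}|\nabla\xi|(X_t)$ is a nonnegative supermartingale, so $P_t|\nabla\xi|\le e^{\Lambda't}|\nabla\xi|$. Therefore

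$$\int\tilde a\,v'\,d\nu\le\Big(\frac1s\int_0^se^{(\Lambda+\Lambda')t}dt\Big)\int a^\xi v'\,d\nu .$$

As $v'\ge0$ is arbitrary, (b) follows.

### 3. Part (c)

First let $\xi$ be the identity, and put $\alpha=\Lambda s$. All constants below depend only on $d$. By exchangeability, the integral over $u$ in (6) can be replaced by twice the integral over $[0,1/2]$.

For a fixed Brownian path, $\Delta$ is a function of the starting point $x$, with $\|\nabla_x\Delta\|\le e^\alpha-1$. For small $\alpha$, the map $x\mapsto z=x+u\Delta$ is thus a diffeomorphism with Jacobian determinant $1+O(\alpha)$. Changing variables gives

$$\tilde a(z)=\frac\beta s\int_0^{1/2}\mathbb E\Big[\Delta\Delta^Te^{\beta(U(z)-U(z-u\Delta))}(1+O(\alpha))\Big]du . \tag{D2}$$

Introduce

$$y=\sqrt{\frac\beta{2s}}\,\Delta,\quad r=\sqrt{\frac{\beta s}2}\,\nabla U(z),\quad G=\frac{W_s}{\sqrt s},\quad G^*=\sup_{t\le s}\frac{|W_t|}{\sqrt s},\quad R=|r|+G^* .$$

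If $S=\sup_{t\le s}|X_t-x|$, then $|X_t-z|\le2S$. Equation (1) gives

$$S\le s|\nabla U(z)|+2\alpha S+\sqrt{2s/\beta}\,G^* .$$

Hence $\sqrt{\beta/2s}\,S\le2R$ for $\alpha\le1/4$. Using (1) again, and then Taylor's formula,

$$y=G-r+O(\alpha R),\qquad\beta\big(U(z)-U(z-u\Delta)\big)=2u\,r\cdot(G-r)+O(\alpha uR^2).$$

The factor $u$ in the last error term is what makes the estimate uniform in $r$, and hence in $\beta$. Equation (D2) becomes

$$\tilde a(z)=2\int_0^{1/2}\mathbb E\big[(G-r)(G-r)^Te^{2ur\cdot(G-r)}\big]du+\mathcal E,$$

$$\|\mathcal E\|\le C\alpha\int_0^{1/2}\mathbb E\big[R^2(1+uR^2)\,e^{2ur\cdot(G-r)+C\alpha uR^2}\big]du .$$

Apply the Cameron–Martin shift $W_t\mapsto W_t+2urt/\sqrt s$. It replaces the weight $e^{2ur\cdot(G-r)}$ by $e^{-2u(1-u)|r|^2}$, replaces $G$ by $G+2ur$, and at most doubles $R$. Now $2u(1-u)\ge u$, and $G^*$ has Gaussian tails. For small $\alpha$ we obtain

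$$\|\mathcal E\|\le C\alpha\int_0^{1/2}(1+|r|^2)(1+u|r|^2)\,e^{-u|r|^2/2}\,du\le C'\alpha .$$

After the same shift, the main term is

$$2\int_0^{1/2}\big(\mathrm{Id}+(1-2u)^2rr^T\big)e^{-2u(1-u)|r|^2}du .$$

Its eigenvalues orthogonal to $r$ are at most one. Its eigenvalue along $r$ is

$$\Big[-(1-2u)\,e^{-2u(1-u)|r|^2}\Big]_{u=0}^{u=1/2}=1 .$$

Thus $\tilde a\le(1+C'\alpha)\,\mathrm{Id}$.

Finally, a linear map $\xi(x)=\Pi x$ sends chords to chords. By (6), its chord diffusion is $\mathbb E_\mu[\Pi\tilde a\Pi^T\mid\xi]$. This is at most $(1+C'\alpha)\Pi\Pi^T=(1+C'\alpha)a^\xi$. ∎
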